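\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\setlist[enumerate,1]{label={\upshape(\roman*)},itemsep=2pt}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\bc}{\mathbf c}
\newcommand{\bpi}{\bar\pi}
\newcommand{\eps}{\varepsilon}
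\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Quadratic Convergence of a Feedback Newton Method for Stochastic Optimal Control with Degenerate Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove local Q-quadratic convergence of a Newton method for nonlinear stochastic control problems whose diffusion may depend on the state and the control and may degenerate. The horizon is finite, the control is unconstrained, and the coefficients are deterministic and smooth, with weighted bounds on their derivatives. The method solves the linear-quadratic Newton subproblem from all initial points through one Riccati equation, and adds the initial value of each solution to the current feedback. We show that this step loses no derivatives. It converges quadratically near any optimal feedback that is bounded and uniformly continuous after division by the weight, satisfies the strict Legendre condition at the terminal time, and satisfies the $L^2$ second-order coercivity condition uniformly in the initial point. Smoothness of such a feedback is proved, not assumed. For linear dynamics and convex costs that are strongly convex in the control, the hypotheses on the feedback hold automatically. A variant that lengthens the horizon in sufficiently small steps starts from the terminal feedback alone and reaches accuracy $\eps$ in $\log_2\log(1/\eps)+O(1)$ Newton steps.

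\medskip\noindent\textbf{Keywords.} stochastic optimal control, Newton's method, second-order coercivity, stochastic Riccati equation, degenerate diffusion, quadratic convergence

\smallskip\noindent\textbf{Mathematics Subject Classification (2020).} 49M15, 93E20, 49K45, 35K65
\end{abstract}

\section{Introduction}

Let $T>0$ and let $W$ be a $d$-dimensional Brownian motion with its augmented natural filtration. For $(t,x)\in[0,T]\times\R^n$, we study the controlled diffusion
\begin{equation}\label{system}
\mathrm dX_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,\quad s\in[t,T],\qquad X_t=x,
\end{equation}
with the cost
\begin{equation}\label{cost}
J(t,x;u)=\E\Big[\int_t^Tf(s,X_s,u_s)\dd s+g(X_T)\Big].
\end{equation}
The problem is to minimize $J(t,x;\cdot)$ over the space $\cU_t$ of square-integrable, progressively measurable, $\R^m$-valued processes on $[t,T]$.

For $\sigma=0$, Feng and Zhang \cite{FZ} proved that Newton's method converges quadratically near a bounded optimal control at which the second variation is coercive in $L^2$. The obstacle is the two-norm discrepancy: $J''$ is coercive in $L^2$, but in general it is norm-continuous only with respect to $L^\infty$. Their solution is to show that $L^2$ coercivity gives invertibility in $L^\infty$.

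When $\sigma$ depends on the state or the control, a bounded change of the control can move the state by an unbounded amount, and $L^\infty$ no longer serves this purpose. Both standard forms of Newton's method then run into difficulty.
\begin{enumerate}
\item Newton's method for the control process may be undefined. Its subproblem can be unbounded below at controls arbitrarily close in $L^\infty$ to a coercive minimizer (Example~\ref{ex1}).
\item Newton's method for the Hamilton--Jacobi--Bellman (HJB) equation, which is policy iteration, can lose derivatives when the diffusion degenerates (Example~\ref{ex2}).
\end{enumerate}
We keep the subproblem of the first method and the unknown of the second. Given a feedback $\pi$, let $v^{t,x}$ be the Newton direction for $J(t,x;\cdot)$ at the control generated by $\pi$. The next feedback is
\begin{equation}\label{idea}
\pi^+(t,x)=\pi(t,x)+v^{t,x}_t .
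\end{equation}
We prove that this iteration retains quadratic convergence under a second-order coercivity condition, without any ellipticity.

\subsection{Related work}

The computation of deterministic Newton steps by a Riccati sweep is classical \cite{JM,DB}. In stochastic control, Gobet and Grangereau \cite{GG} obtained quadratic convergence in a space of bounded processes, for convex problems with random coefficients and no diffusion term. Taguchi and Tsuchiya \cite{TT} proved geometric error bounds for Newton's method applied to decoupled forward-backward equations. Ji and Liu \cite{JL} study descent and convergence of successive approximations with controlled diffusion.

The interpretation of policy iteration as Newton's method goes back at least to \cite{PB}. For uncontrolled nondegenerate noise, geometric convergence is proved in \cite{KSS} and superlinear convergence in \cite{IRZ}. Uniformly elliptic exploratory problems with controlled diffusion are treated in \cite{PI}. For deterministic problems, Tang, Tran and Zhang \cite{TTZ} regularize the iteration by numerical viscosity. The method closest to \eqref{idea} is the policy gradient method of Reisinger, Stockinger and Zhang \cite{RSZ}. They update a feedback by the initial value of the open-loop gradient and prove linear convergence for drift control with possibly degenerate noise. The iteration \eqref{idea} is a second-order version of their idea. We know of no earlier quadratic convergence theorem for nonlinear problems with degenerate controlled diffusion.

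The analysis requires a smooth optimal feedback, and the Evans--Krylov theory \cite{Kr} is not available without ellipticity. For linear dynamics and convex costs, Bensoussan, Huang, Tang and Yam \cite{BHTY} obtained classical solutions of degenerate Bellman equations by differentiating the optimality system in $L^2$. The link between coercivity and stochastic Riccati equations is developed in \cite{SLY,SXY}. We also use two classical techniques: Bernstein's method for systems with quadratic gradient terms \cite{LSU}, and energy estimates for degenerate equations \cite{OR}.

\subsection{Main results}

The data are deterministic and smooth, with the weighted bounds of Assumptions~\ref{A1} and~\ref{A2}. Assumption~\ref{A3} is the strict Legendre condition at time $T$. Theorem~\ref{main} covers three situations, stated precisely in Theorem~\ref{cases}:
\begin{enumerate}[label=(\alph*)]
\item general nonlinear problems with an optimal feedback that is bounded and continuous in a uniform, weighted sense and is uniformly coercive;
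\item problems with dynamics affine and cost quadratic in the control, whose optimal controls satisfy a uniform weighted bound and are uniformly coercive;
\item problems with linear dynamics and suitably strongly convex costs, with no hypothesis on the solution.
\end{enumerate}
In each case \eqref{idea} converges locally Q-quadratically in one fixed Banach space of feedbacks. Every iterate satisfies the nonlinear dynamics \eqref{system}. If the horizon is lengthened in sufficiently small steps, only the terminal feedback is needed as a starting point, and $\log_2\log(1/\eps)+O(1)$ Newton steps give accuracy $\eps$.

The proof has two parts. First, bounded controls and uniform coercivity prevent any loss of smoothness of the feedback (Theorem~\ref{equiv}). The second variation need not be norm-continuous on $L^2$, as an example in \cite{FZ} shows. It is, however, strongly continuous, and this suffices to control its finite-dimensional Schur complement, which is the solution of the Riccati equation. Second, the update \eqref{idea} differentiates the solutions of its auxiliary equations only along the noise. Even a degenerate equation controls that derivative in mean square over time, and we use a Banach algebra in which this is enough (Lemma~\ref{linear}).

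Unlike in \cite{FZ}, coercivity is required at all initial points, and the constants are not explicit. We count exact Newton steps, each of which solves three backward systems on $[0,T]\times\R^n$. Their discretization is not studied here.

\subsection{Organization of the paper}

Section~2 fixes the setting. Section~3 analyzes the second variation, and Section~4 derives smoothness from coercivity. Section~5 defines the method, proves its convergence and gives the two examples.

\section{Notation and preliminaries}

\subsection{Notation}

$\triangleright$ \emph{Weights.} Fix $\theta\in[0,1]$ and put $\rho(x)=(1+|x|^2)^{\theta/2}$. Then $\rho\ge1$ and $|D\rho|\le1$, where $D$ denotes differentiation in $x$. On a compact time interval, $\cS^\mu$ is the class of smooth functions with
\[
|\partial_t^jD^k\phi(t,x)|\le C_{jk}\,\rho(x)^{\mu-k},\qquad j,k\ge0 .
\]
The best constants $C_{jk}$ are the seminorms of $\phi$. Note that $\rho\in\cS^1$.

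$\triangleright$ \emph{Products and norms.} We write $z=(x,u)$ and $M\xi^2=\xi^\top M\xi$. The norm of $L^2(\mathrm ds\otimes\mathrm d\mathbb P)$ is $\|\cdot\|$. The columns of $\sigma$ are $\sigma^i$, and a product of two factors carrying the index $i$ is summed over it. For example, $\sigma_u^\top P\sigma_x=\sum_i(\sigma^i_u)^\top P\sigma^i_x$.

$\triangleright$ \emph{Hamiltonians.} With $b,\sigma,f$ evaluated at $(t,x,u)$, set
\[
H(t,x,u,p,q)=f+p\cdot b+q\cdot\sigma,\qquad
G(t,x,u,p,M)=f+p\cdot b+\tfrac12\tr(\sigma^\top M\sigma).
\]

$\triangleright$ \emph{Closed-loop operators.} For a feedback $\pi$, let $b^\pi(t,x)=b(t,x,\pi(t,x))$, define $\sigma^\pi$ likewise, and put
\[
L^\pi\phi=\phi_t+b^\pi\cdot D\phi+\tfrac12\tr\big((\sigma^\pi)^\top D^2\phi\,\sigma^\pi\big),\qquad
\nabla^\pi\phi=(\sigma^\pi)^\top D\phi .
\]
Both act componentwise, and $L^\pi(\phi\psi)=\phi L^\pi\psi+\psi L^\pi\phi+\nabla^\pi\phi\cdot\nabla^\pi\psi$.

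\subsection{Preliminaries}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout.

\begin{assumption}\label{A1}
The maps $b,\sigma$ are deterministic and smooth, and for $j\ge0$, $k\ge1$,
\[
|\partial_t^j(b,\sigma)|\le C_j(\rho(x)+|u|),\qquad |\partial_t^jD_z^k(b,\sigma)|\le C_{jk}\,\rho(x)^{1-k}.
\]
\end{assumption}

\begin{assumption}\label{A2}
The maps $f,g$ are deterministic and smooth, $Dg\in\cS^1$, and for $j\ge0$, $k\ge2$,
\[
|\partial_t^jD_zf|\le C_j(\rho(x)+|u|),\qquad |\partial_t^jD_z^kf|\le C_{jk}\,\rho(x)^{2-k}.
\]
\end{assumption}

\begin{assumption}\label{A3}
There are $c>0$ and a continuous map $\pi_T$, with $\pi_T/\rho$ bounded, such that $G_u=0$ and $G_{uu}\ge cI$ at $(T,x,\pi_T(x),Dg(x),D^2g(x))$ for all $x$.
\end{assumption}

The choice $\theta=0$ requires no decay of derivatives and allows data periodic in $x$. The choice $\theta=1$ allows linear-quadratic problems with multiplicative noise, and nonlinear perturbations of them whose higher derivatives decay.

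Pointwise estimates can be reduced to the case $\rho=1$ by \emph{rescaling}. At a point $a$, substitute $x=a+\rho(a)\tilde x$ and $u=\rho(a)\tilde u$. Divide $b$, $\sigma$ and feedbacks by $\rho(a)$, and divide costs by $\rho(a)^2$. For $|\tilde x|\le\frac12$ and bounded $\tilde u$, the new $b$, $\sigma$, $D_zf$ and all their derivatives are bounded uniformly in $a$. For instance, rescaling and the implicit function theorem give $\pi_T\in\cS^1$.

We use the standard estimates for SDEs and linear BSDEs \cite{YZ} without comment. Let $\pi$ be Lipschitz in $x$ with $|\pi|\le K\rho$, and let $X$ be its closed-loop state from $(t,x)$. Since $|L^\pi\rho^k|\le C\rho^k$ for each real $k$,
\begin{equation}\label{moments}
\E\rho(X_s)^k\le C\rho(x)^k,\qquad \E|X_s-x|^2\le C\rho(x)^2(s-t),
\end{equation}
where $C$ depends on $\pi$ only through $K$. If $0\le w\in\cS^0$ and $L^\pi w\ge\eta-Cw$ on $[t,t_1]$ with $\eta\ge0$, then It\^o's formula gives
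\begin{equation}\label{maxp}
w(t,x)+\E\int_t^{t_1}\eta(s,X_s)\dd s\le e^{CT}\sup w(t_1,\cdot).
\end{equation}

For $u\in\cU_t$ with state $X$, the adjoint pair solves
\begin{equation}\label{adjoint}
-\mathrm dp_s=H_x(s,X_s,u_s,p_s,q_s)\dd s-q_s\dd W_s,\qquad p_T=Dg(X_T).
\end{equation}
With coefficients evaluated along $(X,u,p,q)$, define
\begin{gather}
\mathrm dy=(b_xy+b_uv)\dd s+(\sigma_xy+\sigma_uv)\dd W,\qquad y_t=\xi,\label{var}\\
\cQ(\xi,v)=\E\Big[\int_t^TH_{zz}(y,v)^2\dd s+D^2g(X_T)y_T^2\Big].\label{Q}
\end{gather}
For bounded $v$, the first and second variations of $J$ are $\E\int_t^TH_u\cdot v\dd s$ and $\cQ(0,v)$; cf.\ \cite{BS}. The \emph{second-order coercivity condition} at $u$, with constant $\alpha>0$, is
\begin{equation}\label{SSC}
\cQ(0,v)\ge\alpha\|v\|^2\qquad\text{for all bounded }v\in\cU_t .
\end{equation}
When $H_{zz}$ is bounded, it extends to all of $\cU_t$ by density.

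\begin{definition}
A \emph{regular field} on $[t_0,t_1]$ is a pair $(V,\bpi)$, with $V$ smooth and $DV,\bpi\in\cS^1$, such that
\[
\cE(t,x,u):=V_t(t,x)+G\big(t,x,u,DV(t,x),D^2V(t,x)\big)
\]
satisfies, for some $c>0$,
\[
\cE=0,\qquad\cE_u=0,\qquad\cE_{uu}\ge cI\qquad\text{at }u=\bpi(t,x).
\]
A field is regular on $(t_0,t_1]$ if it is regular on every compact subinterval. Its closed-loop state and control from $(t,x)$ are denoted by $X^{t,x}$ and $u^{t,x}$.
\end{definition}

\section{Second-order analysis of the cost functional}

\subsection{Variations along a regular field}

For a feedback $\pi$ and a symmetric matrix function $P$, evaluate the coefficients at $u=\pi$, put $\Lambda=\nabla^\pi P$, and define
\[
\mathcal K^\pi[P]=\begin{pmatrix}
L^\pi P+Pb_x+b_x^\top P+\sigma_x^\top P\sigma_x+\Lambda\sigma_x+\sigma_x^\top\Lambda&\ Pb_u+\sigma_x^\top P\sigma_u+\Lambda\sigma_u\\
b_u^\top P+\sigma_u^\top P\sigma_x+\sigma_u^\top\Lambda&\sigma_u^\top P\sigma_u
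\end{pmatrix}.
\]
By It\^o's formula, $\mathcal K^\pi[P](y,v)^2$ is the drift of $P(s,X_s)y_s^2$ along the closed loop of $\pi$.

\begin{lemma}\label{ident}
Let $(V,\bpi)$ be a regular field on $[\tau,T]$ with $V(T)=g$.
\begin{enumerate}
\item For every $u\in\cU_t$,
\[
J(t,x;u)-V(t,x)=\E\int_t^T\cE(s,X_s,u_s)\dd s .
\]
In particular $V(t,x)=J(t,x;u^{t,x})$. For some $\eps_1>0$, we have $\eps_1|u-\bpi|^2\le\cE\le C|u-\bpi|^2$ whenever $|u-\bpi|\le\eps_1\rho$.
\item For every feedback $\pi$, with $\cE$ evaluated at $(t,x,\pi)$ and $H$ at $(t,x,\pi,DV,\nabla^\pi DV)$,
\begin{equation}\label{Eder}
\cE_x=L^\pi DV+H_x,\qquad \cE_u=H_u,\qquad \cE_{zz}=H_{zz}+\mathcal K^\pi[D^2V].
\end{equation}
At $u=\bpi$ we have
\begin{equation}\label{Egraph}
\cE_z=0,\qquad \cE_{zz}(y,v)^2=\cE_{uu}(v-D\bpi\,y)^2 .
\end{equation}
\item The adjoint pair of $u^{t,x}$ is $(DV,\nabla^{\bpi}DV)(s,X^{t,x}_s)$. At this control, for all $\xi\in\R^n$ and $v\in\cU_t$,
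\begin{equation}\label{square}
\cQ(\xi,v)=D^2V(t,x)\xi^2+\E\int_t^T\cE_{uu}(v-D\bpi\,y)^2\dd s .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from It\^o's formula for $V(s,X_s)$ and from Taylor's formula, since $|\cE_{uu}|\le C$ and $|\cE_{uuu}|\le C/\rho$ for $|u-\bpi|\le\rho$. To obtain \eqref{Eder}, differentiate $\cE$ with $x$ and $u$ independent and then set $u=\pi$. Differentiating $\cE(t,x,\bpi)=0$ gives $\cE_x(t,x,\bpi)=0$. Differentiating $\cE_z(t,x,\bpi)=0$ shows that $\cE_{zz}$ annihilates every vector $(y,D\bpi\,y)$. This proves \eqref{Egraph}. For (iii), apply It\^o's formula to $DV(s,X_s)$ and to $D^2V(s,X_s)y_s^2$, and use (ii). All the stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality, because $\sup_s|X_s|$ and $\sup_s|y_s|$ are square-integrable.
\end{proof}

\subsection{Bounds implied by coercivity}

For the rest of this section, $(V,\bpi)$ is a regular field on the half-open interval $(\tau,T]$ with $V(T)=g$. We assume that, for some $K,\alpha>0$,
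\begin{equation}\label{unif}
|\bpi|\le K\rho,\quad\text{and \eqref{SSC} holds at $u^{t,x}$ for all }(t,x)\in(\tau,T)\times\R^n .
\end{equation}
Constants may depend on $K$, $\alpha$ and the data, but not on $(t,x)$. We abbreviate $L=L^{\bpi}$ and $\nabla=\nabla^{\bpi}$, and set
\begin{equation}\label{Uk}
U_k=\rho^{k-2}D^kV,\qquad Z_k=|\nabla U_k|,\qquad E_k=1+|U_k|^2 .
\end{equation}

\begin{lemma}\label{C2}
We have $|DV|\le C\rho$, $|D^2V|\le C$ and $\cE_{uu}(t,x,\bpi)\ge\alpha I$. Moreover,
\begin{equation}\label{lipu}
\|u^{t,x}-u^{t,x'}\|\le C|x-x'| .
\end{equation}
\end{lemma}

\begin{proof}
The equation $LDV=-H_x$ gives $|LU_1|\le C(1+|U_1|+Z_1)$, and hence $LE_1\ge\frac12Z_1^2-CE_1$. By \eqref{maxp}, $|DV|\le C\rho$. By \eqref{maxp} and the Markov property, the process $\gamma_s=1+|q_s|/\rho(X_s)$ satisfies $\E[\int_s^T\gamma^2\mid\mathcal F_s]\le C$. Therefore
\[
\E\Big(\int_t^T\gamma^2\Big)^2=2\,\E\int_t^T\gamma_s^2\,\E\Big[\int_s^T\gamma^2\Bigm|\mathcal F_s\Big]\dd s\le C .
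\]
Let $y^\xi$ solve \eqref{var} with $v=0$. Then $\E\sup|y^\xi|^4\le C|\xi|^4$, so $\|\gamma y^\xi\|\le C|\xi|$. Since $|H_{zz}|\le C\gamma$, we get $|\cQ(\xi,0)|\le C|\xi|^2$, and the mixed term of $\cQ(\xi,v)$ is bounded by $C|\xi|\|v\|$. Together with \eqref{SSC}, this yields
\[
\cQ(\xi,v)\ge\tfrac\alpha2\|v\|^2-C|\xi|^2 .
\]
By \eqref{square}, the minimum of $\cQ(\xi,\cdot)$ is $D^2V(t,x)\xi^2$, and it is attained at the control $v^\xi$ given by the feedback $v=D\bpi\,y$. Comparison with $v=0$ gives $|D^2V|\le C$ and $\|v^\xi\|\le C|\xi|$. The closed-loop coefficients are smooth with bounded derivatives on $[t,T]$. Thus $x\mapsto u^{t,x}\in\cU_t$ is differentiable, with derivative $v^\xi$ in the direction $\xi$, and \eqref{lipu} follows.

Finally, take $\xi=0$ and $v=D\bpi\,y+w\mathbf 1_{[t,t+h]}$ with $w\in\R^m$. By \eqref{SSC} and \eqref{square},
\[
\E\int_t^{t+h}\cE_{uu}w^2\dd s\ge\alpha\,\E\int_t^{t+h}|w+D\bpi\,y|^2\dd s .
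\]
Dividing by $h$ and letting $h\to0$ gives $\cE_{uu}\ge\alpha I$.
\end{proof}

\subsection{Continuity of the second variation}

Consider tuples $\bc=(A,\Sigma,\cH,\Gamma)$ that take the place of $(b_z,\sigma_z,H_{zz},D^2g(X_T))$ in \eqref{var}--\eqref{Q}, with $t=0$. The first three entries are progressively measurable, $\Gamma$ is $\mathcal F_T$-measurable, and $\cH,\Gamma$ are symmetric. Denote the resulting form by $\cQ_{\bc}$. Given $K'$, let $\mathfrak C$ be the set of tuples that are bounded by $K'$ and satisfy $\cQ_{\bc}(0,v)\ge\alpha\|v\|^2$, equipped with the $L^1$ distance. Define a symmetric matrix $\mathcal V(\bc)$ by
\[
\mathcal V(\bc)\xi^2=\min_{v\in\cU_0}\cQ_{\bc}(\xi,v).
\]

\begin{lemma}\label{strong}
The space $\mathfrak C$ is complete, and $\mathcal V$ is continuous on it.
\end{lemma}

\begin{proof}
Write $A=(A_x,A_u)$ and $\Sigma=(\Sigma_x,\Sigma_u)$. By It\^o's formula, the self-adjoint operator on $\R^n\times\cU_0$ associated with $\cQ_{\bc}$ is
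\[
\mathcal T_{\bc}(\xi,v)=\big(\psi_0,\ \cH_{ux}y+\cH_{uu}v+A_u^\top\psi+\Sigma_u^\top\zeta\big),
\]
where
\[
-\mathrm d\psi=(A_x^\top\psi+\Sigma_x^\top\zeta+\cH_{xx}y+\cH_{xu}v)\dd s-\zeta\dd W,\qquad\psi_T=\Gamma y_T .
\]
Suppose that $\bc_j\in\mathfrak C$ converges to $\bc$ in $L^1$. By dominated convergence, the product of $\bc_j-\bc$ with any fixed element of $L^2$ tends to zero in $L^2$. For fixed $(\xi,v)$, the SDE estimate therefore gives $\E\sup|y_j-y|^2\to0$. The BSDE estimate then gives $\E\sup|\psi_j-\psi|^2+\|\zeta_j-\zeta\|^2\to0$. Hence $\mathcal T_{\bc_j}\to\mathcal T_{\bc}$ strongly, and in particular $\bc\in\mathfrak C$.

In block form, $\mathcal V=\mathcal T^{11}-\mathcal T^{12}(\mathcal T^{22})^{-1}\mathcal T^{21}$. The inverses have norm at most $1/\alpha$, so they also converge strongly. Thus $\mathcal V(\bc_j)\xi\to\mathcal V(\bc)\xi$ for each $\xi\in\R^n$.
\end{proof}

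\begin{proposition}\label{cauchy}
Under \eqref{unif}, $\sup_x|D^2V(t,x)-D^2V(t',x)|\to0$ as $t,t'\downarrow\tau$.
\end{proposition}

\begin{proof}
Let $\bc^{t,x}$ be the tuple of coefficients along $u^{t,x}$. Extend it to $[0,t)$ by $A=0$, $\Sigma=0$ and $\cH(y,v)^2=\alpha|v|^2$. Lemma~\ref{C2} gives $|p|+|q|\le C\rho(X)$, so all these tuples lie in one space $\mathfrak C$. By \eqref{square}, $\mathcal V(\bc^{t,x})=D^2V(t,x)$.

\emph{Step 1: for $\tau<t<t'$,}
\begin{equation}\label{holder}
\|\bc^{t,x}-\bc^{t',x}\|_{L^1}\le C\sqrt{t'-t}.
\end{equation}
Let $\delta$ denote the difference, on $[t',T]$, between the processes started at $(t,x)$ and at $(t',x)$. The Markov property, \eqref{lipu} and \eqref{moments} give $\|\delta u\|^2\le C\rho(x)^2(t'-t)$. The same bound holds for $\E\sup|\delta X|^2$ by \eqref{system}.

With $X=X^{t,x}$, we have the pointwise bounds
\begin{gather*}
|\delta H_x|+\rho(X)\big(|\delta b_z|+|\delta\sigma_z|+|\delta H_{zz}|\big)\le C\big(|\delta X|+|\delta u|+|\delta p|+|\delta q|\big),\\
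\rho(X_T)\,|\delta D^2g(X_T)|\le C|\delta X_T| .
\end{gather*}
If $|\delta X|\le\rho(X)/2$, they follow from the mean value theorem. Otherwise they follow from the boundedness of the tuples and from $|H_x|\le C\rho$. The BSDE estimate for \eqref{adjoint} now gives $\|\delta p\|^2+\|\delta q\|^2\le C\rho(x)^2(t'-t)$. The Cauchy--Schwarz inequality and \eqref{moments} with $k=-2$ yield \eqref{holder}, since the interval $[t,t']$ contributes at most $C(t'-t)$.

\emph{Step 2: for fixed $t>\tau$, the set $\{\bc^{t,x}:x\in\R^n\}$ is relatively compact.}
On $[t,T]$, each entry of $\bc^{t,x}$ has the form $w(s,X_s^{t,x})$ with $w\in\cS^0$. Given a sequence $x_j$ and $\phi\in\cS^1$, put
\[
\phi_j(s,x)=\phi\big(s,x_j+\rho(x_j)x\big)/\rho(x_j).
\]
These functions are uniformly Lipschitz in $x$, and $|\phi_j|+|\partial_s\phi_j|\le C(1+|x|)$. Along a subsequence they converge locally uniformly for $\phi=b^{\bpi},\sigma^{\bpi},\rho$ and $\rho w$. By stability of SDEs, $\tilde X^j=(X^{t,x_j}-x_j)/\rho(x_j)$ converges in $L^2$, uniformly in time. Now
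\[
w(s,X^{t,x_j}_s)=\frac{(\rho w)_j(s,\tilde X^j_s)}{\rho_j(\tilde X^j_s)} .
\]
The numerator and denominator converge in probability. The limit of the denominator is almost surely positive, by Fatou's lemma and \eqref{moments} with $k=-1$. The quotient is bounded, so it converges in $L^1$.

By Steps 1 and 2, the set of all $\bc^{t,x}$ is totally bounded. By Lemma~\ref{strong}, its closure is compact and $\mathcal V$ is uniformly continuous there. The assertion follows from \eqref{holder}.
\end{proof}

\section{An equivalent characterization of uniform coercivity}

\subsection{Higher derivatives and local existence}

\begin{lemma}\label{bern}
Let $(V,\bpi)$ be a regular field on $[t_0,t_1]$ with
\[
|\bpi|+|DV|\le K\rho,\qquad|D^2V|\le K,\qquad\cE_{uu}(t,x,\bpi)\ge K^{-1}I .
\]
There is $\eps_0>0$, depending only on $K$ and on the bounds for $b,\sigma,f$ on $\{|u|\le K\rho\}$, with the following property. If
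\[
|D^2V(t,x)-D^2V(t_1,x)|\le\eps_0\quad\text{on }[t_0,t_1]\times\R^n,
\]
then all seminorms of $DV$ and $\bpi$ are bounded in terms of the same quantities, $T$, and the seminorms of $DV(t_1,\cdot)$.
\end{lemma}

\begin{proof}
We use the notation \eqref{Uk}.

\emph{Step 1: differential inequalities.} We claim that
\begin{align}
|LU_2|&\le C(1+Z_2^2),\label{L2}\\
|LU_3|&\le C\big[(1+Z_2)Z_3+(1+Z_2^2)(1+|U_3|)\big],\label{L3}\\
|LU_k|&\le C\big[Z_k+(1+Z_{k-1})(1+|U_k|)\big],\qquad k\ge4,\label{Lk}
\end{align}
where the constant in \eqref{Lk} also depends on bounds for $U_3,\dots,U_{k-1}$.

Rescale so that $\rho=1$ at the point considered. Near $(t,x,DV,D^2V)$, let $\hat u(t,x,p,M)$ be the solution of $G_u=0$ through $\bpi(t,x)$. Let $F$ and $\hat\sigma$ be the values of $G$ and $\sigma$ at $\hat u$. At the point considered, all derivatives of $\hat u$, $F_x$, $F_p$ and $F_M$ are bounded. Near that point,
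\begin{equation}\label{HJB}
V_t+F(t,x,DV,D^2V)=0,\qquad\bpi=\hat u(t,x,DV,D^2V).
\end{equation}
We have $F_p=b$ and, for symmetric matrices $B,B'$,
\begin{gather*}
F_M[B]=\tfrac12\tr(\hat\sigma^\top B\hat\sigma),\qquad \hat u_M[B]=-G_{uu}^{-1}\sigma_u^\top B\hat\sigma,\\
F_{MM}[B,B']=-(\sigma_u^\top B\hat\sigma)\cdot G_{uu}^{-1}(\sigma_u^\top B'\hat\sigma).
\end{gather*}
With $w=(x,p)$, these formulas give
\begin{equation}\label{F2}
|F_{wM}[B]|+|\hat\sigma_M[B]|\le C|B\hat\sigma|,\qquad|F_{MM}[B,B']|\le C|B\hat\sigma||B'\hat\sigma| .
\end{equation}
Differentiate the formula for $F_{MM}$ once more. If every matrix argument satisfies $|B|\le\beta$ and $|B\hat\sigma|\le\beta'$, then
\begin{equation}\label{F3}
|F_{wMM}[B,B']|\le C\beta\beta',\qquad|F_{MMM}[B,B',B'']|\le C\beta\beta'^2 .
\end{equation}

Now differentiate \eqref{HJB} $k\ge2$ times in $x$. With $\Xi=(x,DV,D^2V)$, the result expresses $LD^kV$ as a linear combination of terms
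\[
F^{(i)}[D^{j_1}\Xi,\dots,D^{j_i}\Xi],\qquad i\ge2,\quad j_1,\dots,j_i\ge1,\quad j_1+\dots+j_i=k .
\]
The matrix part $B$ of $D^j\Xi$ satisfies $|B|\le|U_{j+2}|$ and $|B\hat\sigma|\le Z_{j+1}+C|U_{j+1}|$. Also, $LU_k-\rho^{k-2}LD^kV=O(Z_k+|U_k|)$. Hence \eqref{F2} gives \eqref{L2}, and \eqref{F2}--\eqref{F3} give \eqref{L3}.

For $k\ge4$, the factors with $j\le k-3$ are bounded. By \eqref{F2}, a term containing $D^{k-1}\Xi$ is $O(Z_k+|U_k|)$. A term containing $D^{k-2}\Xi$ once is $O(1+|U_k|)$. That factor occurs twice only for $k=4$, and the term is then $O((1+Z_3)(1+|U_4|))$ by \eqref{F2}. This proves \eqref{Lk}.

\emph{Step 2: third derivatives.} In this step $C'$ may depend on the seminorms of $DV(t_1)$, but $C_1$ does not. Let $\phi=|U_2-U_2(t_1,\cdot)|^2\le\eps_0^2$. For small $\eps_0$, \eqref{L2} and \eqref{L3} imply
\[
LE_3\ge\tfrac12Z_3^2-C_1(1+Z_2^2)E_3,\qquad L\phi\ge\tfrac14Z_2^2-C',\qquad|\nabla\phi|\le2\eps_0(Z_2+C').
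\]
Put $\lambda=8C_1+4$ and require $\eps_0\le1/(4\lambda)$. Then $1\le1+\lambda\phi\le2$, and
\[
\lambda|\nabla\phi||\nabla E_3|\le\sqrt{E_3}\,Z_3(Z_2+C')\le\tfrac12Z_3^2+(Z_2^2+C'^2)E_3 .
\]
Consequently, with a new $C'$,
\[
L\big((1+\lambda\phi)E_3\big)\ge\big(\tfrac\lambda4-2C_1-1\big)Z_2^2E_3-C'E_3=-C'E_3 .
\]
By \eqref{maxp}, $U_3$ is bounded.

\emph{Step 3: induction.} Let $k\ge4$, suppose that $U_1,\dots,U_{k-1}$ are bounded, and put $\phi=|U_{k-1}|^2$. Then $Z_{k-2}$ is bounded, so Step 1 gives
\[
LE_k\ge\tfrac12Z_k^2-C(1+Z_{k-1})E_k,\qquad L\phi\ge\tfrac12Z_{k-1}^2-C,\qquad|\nabla\phi|\le CZ_{k-1}.
\]
This time take $\lambda>0$ small. The same computation yields
\[
L\big((1+\lambda\phi)E_k\big)\ge\big[(\tfrac\lambda2-C\lambda^2)Z_{k-1}^2-CZ_{k-1}-C\big]E_k\ge-C'E_k ,
\]
and \eqref{maxp} bounds $U_k$. The bounds for $\bpi$ and for all time derivatives follow inductively from \eqref{HJB}.
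\end{proof}

We use the classical short-time existence theorem for uniformly parabolic equations, together with Schauder regularity \cite[Chapters 5 and 8]{Lu}, in the following form. Let $\phi_1\in C_b^\infty(\R^n)$. Suppose that $\Phi(t,x,p,M)$ and all its derivatives are bounded, and that $\Phi_M\ge cI$ with $c>0$, whenever $(t,p,M)$ is within a fixed distance of $(t_1,D\phi_1(x),D^2\phi_1(x))$. Then
\[
\phi_t+\Phi(t,x,D\phi,D^2\phi)=0,\qquad\phi(t_1)=\phi_1,
\]
has a solution in $C_b^\infty([t_1-h,t_1]\times\R^n)$ for some $h>0$.

From now on, $\chi_R(x)=\chi(x/R)$ for $R\ge1$, where $0\le\chi\le1$ is smooth, equals $1$ on $\{|x|\le1\}$ and vanishes on $\{|x|\ge2\}$.

\begin{lemma}\label{local}
Let $t_1\in(0,T]$, and let $g_1,\pi_1$ be functions of $x$ with $Dg_1,\pi_1\in\cS^1$. Suppose that $G_u=0$ and $G_{uu}\ge cI$ at $(t_1,x,\pi_1,Dg_1,D^2g_1)$ for all $x$, where $c>0$. Then for some $h>0$ there is a regular field on $[t_1-h,t_1]$ that equals $(g_1,\pi_1)$ at $t_1$.
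\end{lemma}

\begin{proof}
We may assume $f(t,0,0)=0$, since this changes $V$ only by a function of $t$. Define
\[
b_R=\chi_R^2b,\qquad\sigma_R=\big(\chi_R\sigma,\sqrt{2/R}\,I\big),\qquad
f_R=\chi_R^2f+\tfrac c2(1-\chi_R^2)|u-\pi_1|^2-R^{-1}\Delta g_1 .
\]
On each set $\{|u|\le K\rho\}$ we have $|\partial_t^jf|\le C(1+|x|)\rho$, while $|D^k\chi_R|\le C(1+|x|)^{-k}$. So the new data satisfy the bounds of Assumptions~\ref{A1} and~\ref{A2} on such sets, uniformly in $R$. Their Hamiltonian is
\[
G_R=\chi_R^2G+\tfrac c2(1-\chi_R^2)|u-\pi_1|^2+R^{-1}\tr(M-D^2g_1).
\]
At $(t_1,x,Dg_1,D^2g_1)$ it has the critical point $\pi_1(x)$, with Hessian at least $cI$. By rescaling and the implicit function theorem, there is $\delta>0$, independent of $R$, such that this critical point continues smoothly to the region
\begin{equation}\label{region}
|t-t_1|+|p-Dg_1|/\rho+|M-D^2g_1|\le\delta .
\end{equation}
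The continuation $\hat u_R$ satisfies $|\hat u_R-\pi_1|\le\rho$, and the Hessian there is at least $\frac c2I$. Decrease $\delta$ so that it is below the corresponding $\eps_0$ of Lemma~\ref{bern}, and let $F_R$ be the value of $G_R$ at $\hat u_R$.

In terms of $\phi=V_R-g_1$, the problem $\partial_tV_R+F_R(t,x,DV_R,D^2V_R)=0$, $V_R(t_1)=g_1$, is uniformly parabolic. For $|x|\ge2R$ it reads $\phi_t+R^{-1}\Delta\phi=0$. It therefore has a short-time solution, and by Duhamel's formula $\phi$ and its derivatives decay rapidly in $x$. As long as \eqref{region} holds, this solution defines a regular field for the modified data.

Lemma~\ref{bern} bounds the seminorms of this field uniformly in $R$. In particular $|\partial_tDV_R|/\rho+|\partial_tD^2V_R|\le C$. Thus the left side of \eqref{region} stays below $\delta/2$ for a time $h$ independent of $R$. For fixed $R$, the same bounds and Duhamel's formula control $\phi$ in $C_b^\infty$, so the solution continues to $[t_1-h,t_1]$. As $R\to\infty$, a subsequence of these fields converges locally with all derivatives, and the limit is the required field.
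\end{proof}

\subsection{Coercivity and regularity of the feedback}

\begin{theorem}\label{equiv}
Let $(V,\bpi)$ be a regular field on $(\tau,T]$ with $V(T)=g$. The following statements are equivalent.
\begin{enumerate}
\item Condition \eqref{unif} holds for some $K,\alpha>0$.
\item The field extends to a regular field on $[\tau,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Lemma~\ref{C2} provides the bounds required in Lemma~\ref{bern}, and hence a number $\eps_0$. By Proposition~\ref{cauchy}, there is $t_1>\tau$ such that $|D^2V(t,x)-D^2V(t_1,x)|\le\eps_0$ for $\tau<t\le t_1$. Lemma~\ref{bern} then bounds all seminorms on $[t_0,t_1]$, uniformly in $t_0>\tau$. So the field extends smoothly to $\tau$, with $\cE_{uu}\ge\alpha I$.

Assume (ii). Then $\bpi/\rho$ and $D\bpi$ are bounded. For $\xi=0$, put $w=v-D\bpi\,y$. Gronwall's inequality gives $\|y\|\le C\|w\|$, and hence $\|v\|\le C\|w\|$. Now \eqref{square} implies \eqref{SSC} with a uniform constant.
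\end{proof}

We call a feedback $\pi$ \emph{optimal} if, from every initial point, there is an optimal control with $u_s=\pi(s,X_s)$.

\begin{lemma}\label{unique}
Let $(V,\bpi)$ be a regular field on $[\tau,T]$ with $V(T)=g$. Let $\pi/\rho\in C([\tau,T];C_b(\R^n))$ and $\pi(T)=\bpi(T)$. If $\pi$ is optimal, or if it belongs to a regular field with terminal cost $g$, then $\pi=\bpi$.
\end{lemma}

\begin{proof}
Let $[t_1,T]$ be the largest interval on which the two feedbacks agree, and suppose $t_1>\tau$. For $t<t_1$ close to $t_1$, the function $|\pi-\bpi|/\rho$ is uniformly small on $[t,T]$. The control $u$ generated by $\pi$ from $(t,x)$ satisfies $J(t,x;u)\le J(t,x;u^{t,x})=V(t,x)$. In the first case this is optimality. In the second it is Lemma~\ref{ident}(i) for the other field. Lemma~\ref{ident}(i) for $(V,\bpi)$ now gives $\E\int_t^T|\pi-\bpi|^2(s,X_s)\dd s=0$. By continuity $\pi(t,x)=\bpi(t,x)$, which contradicts the choice of $t_1$.
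\end{proof}

Regular fields on adjacent intervals that agree at the common time glue smoothly, because \eqref{HJB} determines all time derivatives there. Under Assumption~\ref{A3}, Lemmas~\ref{local} and~\ref{unique} therefore give a unique \emph{maximal regular field} with terminal value $(g,\pi_T)$. Its interval $\mathcal I$ is either $[0,T]$ or of the form $(\tau,T]$. By Theorem~\ref{equiv}, the second alternative can occur only if $\bpi/\rho$ is unbounded or coercivity degenerates.

\begin{theorem}\label{cases}
Let Assumptions~\ref{A1}--\ref{A3} hold, together with one of the following conditions.
\begin{enumerate}[label={\upshape(\alph*)}]
\item There is an optimal feedback $\pi^*$ with $\pi^*/\rho\in C([0,T];C_b(\R^n))$ and $\pi^*(T)=\pi_T$. Its optimal controls satisfy \eqref{SSC} with $\alpha$ independent of $(t,x)$.
\item The maps $b,\sigma$ are affine in $u$, and $f_{uu}$ is independent of $u$. From each $(t,x)$ there is an optimal control satisfying $|u_s|\le K\rho(X_s)$ and \eqref{SSC}, with $K,\alpha$ independent of $(t,x)$.
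\item The maps $b,\sigma$ are affine in $z$, $f$ is convex in $z$, and $g$ is convex. For some $c>0$, either $f-c|u|^2$ is convex in $z$, or else $g-c|x|^2$ is convex and $\sigma_u^\top\sigma_u\ge cI$.
\end{enumerate}
Then the maximal regular field is defined on $[0,T]$, and its feedback $\bpi\in\cS^1$ is optimal. In case {\upshape(a)}, $\bpi=\pi^*$. In case {\upshape(c)}, Assumption~\ref{A3} holds automatically.
\end{theorem}

\begin{proof}
By Theorem~\ref{equiv}, it suffices to prove optimality and \eqref{unif} on $\mathcal I$.

(a) Lemma~\ref{unique} gives $\bpi=\pi^*$ on $\mathcal I$. By pathwise uniqueness, the given optimal controls are the $u^{t,x}$.

(b) Here $\cE$ is quadratic in $u$, so $\cE=\frac12\cE_{uu}(u-\bpi)^2$. By Lemma~\ref{ident}(i), $u^{t,x}$ is the only optimal control. It therefore satisfies the assumed bounds.

(c) The function $G(T,x,\cdot,Dg,D^2g)$ is uniformly convex, and its gradient at $0$ is $O(\rho)$. This gives Assumption~\ref{A3}. Since $H_{zz}=f_{zz}$, we have $0\le\cQ(\xi,v)\le C(|\xi|^2+\|v\|^2)$ at every control. Under the first alternative, $\cQ(\xi,v)\ge2c\|v\|^2$. Under the second, $\frac{\mathrm d}{\mathrm ds}\E|y|^2\ge\frac c2\E|v|^2-C\E|y|^2$, so
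\[
\cQ(\xi,v)\ge2c\,\E|y_T|^2\ge c'(|\xi|^2+\|v\|^2).
\]
In both cases \eqref{SSC} holds uniformly and $J(t,x;\cdot)$ is strongly convex. By \eqref{square}, $0\le D^2V\le CI$, and $D^2V\ge c'I$ under the second alternative. Hence $\cE$ is uniformly convex in $u$. It follows that $\cE\ge0$, that $u^{t,x}$ is optimal, and that $|\bpi|\le C|\cE_u(t,x,0)|\le C(\rho+|DV|)$.

It remains to bound $DV$. For every control, the SDE and BSDE estimates give
\[
\E\sup_s\big(\rho(X_s)^2+|p_s|^2\big)+\|q\|^2\le C\big(\rho(x)^2+\|u\|^2\big).
\]
At $u=0$, this bounds the gradient $H_u$ of $J$ by $C\rho(x)$ in $\cU_t$. Strong convexity then gives $\|u^{t,x}\|\le C\rho(x)$. At $u=u^{t,x}$, the same estimate gives $|DV(t,x)|=|p_t|\le C\rho(x)$.
\end{proof}

\section{Convergence analysis of the feedback Newton method}

\subsection{A Banach algebra of feedbacks}

Fix an integer $\ell\ge n+7$ and put $r=\lfloor\ell/2\rfloor+2$, so that $6\le r<\ell-1-n/2$. Define
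\[
[\phi]_k^2=\sum_{j\le k}|\rho^jD^j\phi|^2,\qquad
\omega_a(x)=\rho(a)^{-n}\Big(1+\frac{|x-a|^2}{\rho(a)^2}\Big)^{-n},\quad a\in\R^n .
\]
The integral of $\omega_a$ is finite and independent of $a$. Since $\rho(x)\le\rho(a)+|x-a|$,
\begin{equation}\label{omega}
\rho|D\omega_a|+\rho^2|D^2\omega_a|\le C\omega_a .
\end{equation}
Let $Y=Y_0$ be the Banach space of measurable functions on $[\tau,T]\times\R^n$ with finite norm
\[
\|\phi\|_Y^2=\sup_a\Big\{\esssup_t\int[\phi]_{\ell-1}^2\,\omega_a\dd x+\int_\tau^T\!\!\int[\phi]_\ell^2\,\omega_a\dd x\dd t\Big\}.
\]
Feedbacks are measured in $Y_1=\rho Y$, with norm $\|\phi\|_{Y_1}=\|\phi/\rho\|_Y$. The highest derivative is only square-integrable in time, which is what makes Lemma~\ref{linear} possible.

The Sobolev inequality on the ball with center $a$ and radius $\rho(a)/2$ gives
\begin{equation}\label{sob}
[\phi]_r(t,a)^2\le C\int[\phi(t)]_{\ell-1}^2\,\omega_a\dd x .
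\end{equation}
Thus $C^{-1}\esssup[\phi]_r\le\|\phi\|_Y\le C\esssup[\phi]_\ell$. In a derivative of order at most $\ell$ of a product, at most one factor carries more than $r$ derivatives. Hence $\|\phi\psi\|_Y\le C\|\phi\|_Y\|\psi\|_Y$.

Similarly, let $\Psi(t,x,w)$ be smooth, with all $\rho^jD_x^jD_w^i\Psi$ bounded for $w$ in a convex set. Then $\phi\mapsto\Psi(\cdot,\cdot,\phi)$ is bounded in $Y$ on bounded sets of functions $\phi$ with values in that set. Applying this to integral remainders shows that Taylor's formula for $\Psi$ holds in $Y$, with the usual remainder estimates. None of these constants depends on $\tau\in[0,T)$.

\begin{lemma}\label{linear}
Let $\pi\in Y_1$, and let $\mathcal A,\mathcal C\in Y$ be matrix-valued, all with norms at most $K$. For $\mu\in\{0,1\}$ and $\eta\in Y_\mu$, the system
\begin{equation}\label{lin}
L^\pi\phi+\mathcal A\phi+\mathcal C\nabla^\pi\phi=\eta,\qquad\phi(T)=0,
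\end{equation}
has a unique solution in $Y_\mu$. It satisfies
\[
\|\phi\|_{Y_\mu}+\|\nabla^\pi\phi\|_{Y_\mu}\le C\|\eta\|_{Y_\mu},
\]
where $C$ depends on $\pi,\mathcal A,\mathcal C$ only through $K$ and is independent of $\tau$.
\end{lemma}

\begin{proof}
Drop the superscript $\pi$. We use only that $b/\rho$, $\sigma/\rho$, $\mathcal A$ and $\mathcal C$ are bounded in $Y$. The substitution $\phi=\rho\tilde\phi$ preserves the form of \eqref{lin}, so we take $\mu=0$.

\emph{A priori estimate.} Suppose that the coefficients and $\phi$ are smooth and that $\phi$ decays rapidly with its derivatives. Put $\Phi_k=\rho^kD^k\phi$ and
\[
Z^2=\sum_{k\le\ell}|\nabla\Phi_k|^2,\qquad
\gamma=1+[b/\rho]_\ell+[\sigma/\rho]_\ell+[\mathcal A]_\ell+[\mathcal C]_\ell,\qquad
\beta(t)=\sup_x[\phi]_r(t,x).
\]
Differentiate \eqref{lin} $k\le\ell$ times. Apart from $LD^k\phi$, derivatives of $\phi$ of order $k+1$ occur in two places. One is $\mathcal C\nabla D^k\phi$. The other arises when exactly one derivative falls on $\sigma\sigma^\top$, and it is a contraction of $D\sigma$ with $\nabla D^k\phi$. Every remaining term is a product of a derivative of a coefficient and a derivative of $\phi$. Their orders are at most $\ell$ and have sum at most $\ell+2$, so one of them is at most $r$. Consequently
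\[
|L\Phi_k|\le C\big(Z+[\phi]_\ell+\gamma\beta+[\eta]_\ell\big),
\]
and therefore
\[
L[\phi]_\ell^2\ge\tfrac12Z^2-C\big([\phi]_\ell^2+\gamma\beta[\phi]_\ell+[\eta]_\ell^2\big).
\]
Multiply by $\omega_a$ and integrate. By \eqref{omega} and integration by parts, the spatial part of $L$ contributes at most $C\int[\phi]_\ell^2\omega_a$. Let
\[
\Theta(t)=\sup_{s\ge t}\sup_a\int[\phi(s)]_\ell^2\,\omega_a\dd x .
\]
We have $\beta^2\le C\Theta$ by \eqref{sob}, and $\iint\gamma^2\omega_a\le C$. The Cauchy--Schwarz inequality gives
\[
\Theta(t)+\sup_a\int_t^T\!\!\int Z^2\omega_a\le C\int_t^T\Theta+C\Big(\int_t^T\Theta^2\Big)^{1/2}+C\|\eta\|_Y^2 .
\]
Since $\Theta$ is nonincreasing, the middle term is at most $\frac12\Theta(t)+C\int_t^T\Theta$. Gronwall's inequality bounds the left side by $C\|\eta\|_Y^2$. Finally, Leibniz's rule gives
\[
[\nabla\phi]_{\ell-1}\le C\big([\phi]_\ell+\beta[\sigma/\rho]_{\ell-1}\big),\qquad
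[\nabla\phi]_\ell\le C\big(Z+[\phi]_\ell+\beta\gamma\big),
\]
and the asserted estimate follows.

\emph{Existence and uniqueness.} Multiply $b,\sigma,\mathcal A,\mathcal C,\eta$ by $\chi_R$, extend them by zero in time, and mollify them at scale $1/(2R)$. Append the columns $\sqrt{2/R}\,I$ to $\sigma$ and zeros to $\mathcal C$. The relevant $Y$-norms remain bounded uniformly in $R$. The resulting linear system is uniformly parabolic with scalar principal part, and it is a heat equation outside a compact set. It therefore has a smooth, rapidly decaying solution $\phi_R$.

By the estimate and the equation, $\phi_R$ is locally bounded in $L^\infty_tC^4_x$ and $\partial_t\phi_R$ is locally bounded in $L^\infty_tC^2_x$. A subsequence converges locally in $C_tC^2_x$ to a solution of \eqref{lin}, and the estimate passes to the limit by weak lower semicontinuity. For uniqueness, let $\eta=0$. Then $L|\phi|^2\ge-C|\phi|^2$, and integration against $\omega_a$ gives $\phi=0$.
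\end{proof}

Solutions of \eqref{lin} are Lipschitz in time with values in $C^2_{\mathrm{loc}}$, so It\^o's formula applies to them.

\subsection{Newton iteration}

\begin{algo}[Feedback Newton method]\label{alg1}
Given $\pi=\pi^k\in Y_1$, evaluate all coefficients at $u=\pi(t,x)$.

\emph{Step 1.} Solve the linear adjoint system
\begin{equation}\label{s1}
L^\pi p+H_x(t,x,\pi,p,\nabla^\pi p)=0,\qquad p(T)=Dg .
\end{equation}
In the next two steps, the derivatives of $H$ are evaluated at $(t,x,\pi,p,\nabla^\pi p)$.

\emph{Step 2.} With $\Lambda=\nabla^\pi P$ and
\[
N=H_{uu}+\sigma_u^\top P\sigma_u,\qquad S=H_{ux}+b_u^\top P+\sigma_u^\top P\sigma_x+\sigma_u^\top\Lambda,
\]
solve the Riccati system with terminal value $P(T)=D^2g$:
\begin{equation}\label{s2}
L^\pi P+H_{xx}+Pb_x+b_x^\top P+\sigma_x^\top P\sigma_x+\Lambda\sigma_x+\sigma_x^\top\Lambda-S^\top N^{-1}S=0 .
\end{equation}

\emph{Step 3.} Solve the linear system
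\begin{equation}\label{s3}
\left\{\begin{aligned}
&L^\pi\varphi+b_x^\top\varphi+\sigma_x^\top\nabla^\pi\varphi+S^\top\kappa=0,\qquad\varphi(T)=0,\\
&N\kappa+H_u+b_u^\top\varphi+\sigma_u^\top\nabla^\pi\varphi=0,
\end{aligned}\right.
\end{equation}
and set $\pi^{k+1}=\pi+\kappa$.
\end{algo}

The step is \emph{well defined} if \eqref{s2} has a symmetric solution with $P,\Lambda\in Y$ and $N$ uniformly positive definite. Steps 1 and 3 are then uniquely solvable in $Y_1$ by Lemma~\ref{linear}. The next result identifies the algorithm with \eqref{idea}.

\begin{proposition}\label{direction}
Suppose that the step is well defined at $\pi$. At the control generated by $\pi$ from $(t,x)$, the Newton subproblem
\begin{equation}\label{sub}
\min_{v\in\cU_t}\ \E\int_t^TH_u\cdot v\dd s+\tfrac12\cQ(0,v)
\end{equation}
has the unique solution $v_s=\kappa(s,X_s)-(N^{-1}S)(s,X_s)y_s$, whose initial value is $\kappa(t,x)$. The solution $P$ in Step 2 is unique.
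\end{proposition}

\begin{proof}
By \eqref{s1}, $(p,\nabla^\pi p)(s,X_s)$ solves \eqref{adjoint}. Apply It\^o's formula to $\frac12Py^2+\varphi\cdot y$ and use \eqref{s2}--\eqref{s3}. The objective in \eqref{sub} becomes
\[
\tfrac12\E\int_t^T\big[N(v+N^{-1}Sy-\kappa)^2-N\kappa^2\big]\dd s .
\]
Since $N^{-1}S$ is bounded and $y_t=0$, the first assertion follows. The same computation without linear terms gives $P(t,x)\xi^2=\min_v\cQ(\xi,v)$, so $P$ is unique.
\end{proof}

\subsection{Quadratic convergence}

\begin{theorem}\label{quad}
Let $(V,\bpi)$ be a regular field on $[\tau,T]$ with $V(T)=g$. There are $\delta,C_*>0$, with $C_*\delta\le\frac14$, such that the Newton step is well defined whenever $\|\pi-\bpi\|_{Y_1}\le\delta$, and its result $\pi^+$ satisfies
\begin{equation}\label{Qquad}
\|\pi^+-\bpi\|_{Y_1}\le C_*\|\pi-\bpi\|_{Y_1}^2 .
\end{equation}
The same constants work on every interval $[\tau',T]\subset[\tau,T]$.
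\end{theorem}

\begin{proof}
Put $e=\bpi-\pi$ and $\eps=\|e\|_{Y_1}$. We write $O_\mu(\eps^j)$ for a function whose $Y_\mu$-norm is at most $C\eps^j$. The derivatives of $\cE$ are evaluated at $(t,x,\pi)$. Taylor's formula in $Y$ applies to $\rho^{-1}\cE_z(t,x,\bpi+\rho w)$ and to $\cE_{zz}(t,x,\bpi+\rho w)$. For small $\eps$, it shows that $\cE_{uu}$ is uniformly positive definite, and with \eqref{Egraph} it gives
\begin{equation}\label{taylor}
\cE_x=-\cE_{xu}e+O_1(\eps^2),\quad\cE_u=-\cE_{uu}e+O_1(\eps^2),\quad
\cE_{xx}-\cE_{xu}\cE_{uu}^{-1}\cE_{ux}=O_0(\eps).
\end{equation}

\emph{The adjoint system.} Let $\psi=DV-p$, so that $\psi(T)=0$. Since $H$ is affine in $(p,q)$, \eqref{Eder} and \eqref{s1} give the exact identities
\begin{equation}\label{psi}
L^\pi\psi+b_x^\top\psi+\sigma_x^\top\nabla^\pi\psi=\cE_x,\qquad
H_u+b_u^\top\psi+\sigma_u^\top\nabla^\pi\psi=\cE_u .
\end{equation}
Here and below, $H$ is evaluated as in Algorithm~\ref{alg1}. By \eqref{taylor} and Lemma~\ref{linear}, both $\psi$ and $\nabla^\pi\psi$ are $O_1(\eps)$. The functions $\rho b_{zz}$ and $\rho\sigma_{zz}$ are bounded in $Y$, so the last identity in \eqref{Eder} yields
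\begin{equation}\label{approx}
H_{zz}+\mathcal K^\pi[D^2V]=\cE_{zz}+O_0(\eps).
\end{equation}

\emph{The Riccati system.} The left side of \eqref{s2} is the Schur complement of the $uu$-block of $H_{zz}+\mathcal K^\pi[P]$. By \eqref{taylor} and \eqref{approx}, it is $O_0(\eps)$ at $P=D^2V$. Put $P=D^2V+\Pi$ and expand the algebraic terms. Then \eqref{s2} becomes
\[
L^\pi\Pi+\mathcal A\Pi+\mathcal C\nabla^\pi\Pi=\eta+\mathcal N(\Pi,\nabla^\pi\Pi),\qquad\Pi(T)=0 .
\]
Here $\mathcal A,\mathcal C$ are bounded in $Y$, $\eta=O_0(\eps)$ and $\mathcal N(0)=0$. For pairs $w,w'$ near zero in $Y$,
\[
\|\mathcal N(w)-\mathcal N(w')\|_Y\le C(\|w\|_Y+\|w'\|_Y)\|w-w'\|_Y .
\]
Given a pair $w$ of symmetric matrix functions, solve the linear system with right side $\eta+\mathcal N(w)$ and map $w$ to $(\Pi,\nabla^\pi\Pi)$. By Lemma~\ref{linear}, this map is a contraction of a ball of radius $C\eps$ when $\eps$ is small. Its fixed point solves \eqref{s2}, with $\Pi$ and $\nabla^\pi\Pi$ both $O_0(\eps)$. By \eqref{approx},
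\begin{equation}\label{NS}
N=\cE_{uu}+O_0(\eps),\qquad S=\cE_{ux}+O_0(\eps).
\end{equation}
In particular the step is well defined, and $N^{-1}$ and $S$ are bounded in $Y$.

\emph{The update.} By \eqref{taylor}, \eqref{psi} and \eqref{NS}, the pair $(\psi,e)$ satisfies both equations of \eqref{s3} up to errors $O_1(\eps^2)$. Hence $\phi=\psi-\varphi$ and $e^+=e-\kappa=\bpi-\pi^+$ satisfy $\phi(T)=0$ and
\[
L^\pi\phi+b_x^\top\phi+\sigma_x^\top\nabla^\pi\phi+S^\top e^+=O_1(\eps^2),\qquad
Ne^++b_u^\top\phi+\sigma_u^\top\nabla^\pi\phi=O_1(\eps^2).
\]
Eliminating $e^+$ gives a system of the form \eqref{lin} with right side $O_1(\eps^2)$. By Lemma~\ref{linear}, $\phi$ and $\nabla^\pi\phi$ are $O_1(\eps^2)$. The second equation then gives $e^+=O_1(\eps^2)$, which is \eqref{Qquad}. Every constant used is valid on all subintervals $[\tau',T]$. Finally, decrease $\delta$ so that $C_*\delta\le\frac14$.
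\end{proof}

Uniformity in the interval allows us to dispense with an initial guess.

\begin{algo}[Continuation in the horizon]\label{alg2}
Choose an integer $\nu\ge1$, and put $h=T/\nu$ and $t_j=T-jh$. Start with $\pi(t,x)=\pi_T(x)$ on $[t_1,T]$. For $j=1,\dots,\nu$, take one Newton step on $[t_j,T]$. If $j<\nu$, extend the result to $[t_{j+1},t_j)$ by $\pi(t,x)=\pi(2t_j-t,x)$. Afterwards, continue with Algorithm~\ref{alg1} on $[0,T]$.
\end{algo}

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} and one of the conditions {\upshape(a)--(c)} of Theorem~\ref{cases} hold, and let $\bpi$ be the optimal feedback given there. There are $\delta,C_*>0$ and $\nu_0\ge1$ with the following properties.
\begin{enumerate}
\item If $\|\pi^0-\bpi\|_{Y_1}\le\delta$, then every step of Algorithm~\ref{alg1} on $[0,T]$ is well defined. The errors $\eps_k=\|\pi^k-\bpi\|_{Y_1}$ satisfy
\[
\eps_{k+1}\le C_*\eps_k^2,\qquad\eps_k\le\delta\,4^{1-2^k}.
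\]
\item In the setting of {\upshape(i)}, let $(X^k,u^k)$ be the closed-loop pair of $\pi^k$ from $(t,x)$. For every $\beta\in[2,\infty)$,
\begin{gather*}
\Big(\E\esssup_{s\in[t,T]}\big(|X^k_s-X^{t,x}_s|+|u^k_s-u^{t,x}_s|\big)^\beta\Big)^{1/\beta}\le C_\beta\,\rho(x)\,\eps_k,\\
0\le J(t,x;u^k)-\inf_{u\in\cU_t}J(t,x;u)\le C\rho(x)^2\eps_k^2 .
\end{gather*}
\item If $\nu\ge\nu_0$, then every step of Algorithm~\ref{alg2} is well defined. After $\nu+k$ Newton steps, its error in $Y_1$ is at most $\delta\,4^{-2^k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{cases}, $\bpi$ belongs to a regular field on $[0,T]$. Apply Theorem~\ref{quad} inductively.

(ii) By \eqref{sob}, the feedbacks $\pi^k$ are uniformly Lipschitz in $x$, and $|\pi^k-\bpi|\le C\eps_k\rho$. Hence
\[
|u^k-u^{t,x}|\le C|X^k-X^{t,x}|+C\eps_k\,\rho(X^{t,x}).
\]
The Burkholder--Davis--Gundy and Gronwall inequalities give $\E\sup_s\rho(X_s^{t,x})^\beta\le C_\beta\rho(x)^\beta$, and then the first estimate. The second follows from Lemma~\ref{ident}(i) and \eqref{moments}, after decreasing $\delta$ if necessary.

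(iii) Since $\partial_t\bpi\in\cS^1$, there is $C_0$, independent of $h$, with two properties. The initial error on $[t_1,T]$ is at most $C_0h$, and the function $\bpi(2t_j-t,x)-\bpi(t,x)$ has norm at most $C_0h$ on $[t_{j+1},t_j]$. Choose $\nu_0$ so that $C_0T/\nu_0\le\delta/2$.

Suppose that the error on $[t_j,T]$ is at most $\delta$. One Newton step reduces it to at most $\delta/4$. After the reflection, the error on $[t_{j+1},T]$ is at most $2(\delta/4)+C_0h\le\delta$. By induction, the error on $[0,T]$ is at most $\delta$ before the $\nu$th step. By (i), it is at most $\delta\,4^{1-2^{k+1}}\le\delta\,4^{-2^k}$ after $\nu+k$ steps.
\end{proof}

\subsection{Examples}

In both examples $\theta=0$, and $V=0$ belongs to a regular field on $[0,T]$ with an optimal feedback. By Theorem~\ref{equiv}, condition (a) of Theorem~\ref{cases} holds, so Theorem~\ref{main} applies.

\begin{example}[The open-loop step may not exist]\label{ex1}
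This is a stochastic variant of the sine example in \cite{FZ}. Let $n=m=d=1$ and
\[
\mathrm dX=u\dd W,\qquad f=\tfrac12\sin^2(u-2\sin x),\qquad g=0 .
\]
The feedback $\bpi(x)=2\sin x$ is optimal, and its control from $(0,0)$ is zero. At the constant control $u=\eps\ne0$, we have $X=\eps W$ and $H_{uu}(s)=\cos(2\eps-4\sin(\eps W_s))$. Let $v$ be the indicator of $\{s>T-h,\ H_{uu}(s)<0\}$. Then $\E y_s^2\le h$, and $y$ vanishes before $T-h$. Therefore
\[
\lim_{h\downarrow0}h^{-1}\cQ(0,v)=\E\min\{H_{uu}(T),0\}<0 .
\]
So the subproblem \eqref{sub} at $u=\eps$ is unbounded below, however small $\eps$ is.
\end{example}

\begin{example}[Policy iteration loses a derivative]\label{ex2}
Let $n=m=2$, $b=u$, $\sigma=0$, $f=\frac12|u|^2$ and $g=0$, so that $\bpi=0$. The feedback $\pi=(w(x_2),0)$ has cost $\frac12(T-t)w(x_2)^2$. Policy iteration replaces it by
\[
\big(0,\,-(T-t)\,w(x_2)w'(x_2)\big).
\]
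Take $w$ positive, periodic and arbitrarily small in $C^\ell$, but not in $H^{\ell+1}_{\mathrm{loc}}$. Then $\pi$ is arbitrarily close to $\bpi$ in $Y_1$, while the new feedback does not belong to $Y_1$. Algorithm~\ref{alg1} gives $p=0$, $P=0$, $\varphi=0$ and $\kappa=-\pi$, and so reaches $\bpi$ in one step.
\end{example}

\end{document}
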